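\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\law}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\ent}{\mathrm{ent}}

\title{SwitchGen: A Sharp Threshold for Generating\\ Fidelitous and Diverse Graphs from One Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator which sees only one network should return a graph with the right distribution, and this graph should not be a copy. We determine when both are possible for nonparametric latent position models. Suppose that the network is drawn from an unknown graphon of H\"older smoothness $\alpha$ on a latent space of dimension $d\ge2$, whose points the graphon separates. If $\alpha>d$, our procedure \emph{SwitchGen} returns a graph whose law is within $o(1)$ of the true law in total variation, and which retains a vanishing fraction of the information in the input. The procedure runs in time $n^{2+o(1)}$ on $n$ vertices and knows neither $\alpha$ nor $d$. If $\alpha\le d$, no generator can do this: fidelity forces it, for some graphon, to reproduce its input up to relabelling and an arbitrarily small fraction of the edges. The positive result rests on a statistic, learned from the graph, given which the graph is asymptotically uniformly distributed.
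\end{abstract}

\section{Introduction}

Many networks are observed only once. Synthetic versions of such a network are wanted for Monte Carlo tests, for data augmentation and for data release. They should have the distribution of the original (fidelity), and they should differ from it (diversity). Either aim is easy to meet alone. That they can conflict is known for edge independent generators \citep{chan}, and copying has been reported for graph diffusion models \citep{jam}.

\citet{rx} put the two aims at the centre of generation from one graph. Their procedure SteinGen redraws one edge indicator at a time from an estimated conditional probability, which is then estimated anew. Their guarantees concern exponential random graph models at high temperature, with known sufficient statistics. They show that the estimates are consistent, and they identify the limiting rate at which edges change. They propose to apply such methods when the model is unknown, and they raise the problem of learning suitable statistics. This leads to the question studied here. \emph{Without a parametric model, can one network be turned into a new one which no test can tell from a true sample?}

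We answer this question for latent position models, or graphons \citep{hoff,ls06}. The usual approach for these models is to estimate and then to sample. \citet{green} and \citet{levin} prove that such bootstraps are valid for particular statistics, such as subgraph densities. \citet{dil} ask for validity of embeddings, and \citet{jiang} fit a latent space model and generate new embeddings. We ask for validity for all statistics at once, that is, in total variation. Estimation is far too coarse for this purpose. Two edge independent laws with probabilities bounded away from 0 and 1 are close only if these probabilities differ by $o(1/n)$ in root mean square, whereas the minimax estimation error is at least of order $n^{-1/2}$ \citep{gao}. Even for Bernoulli random graphs, sampling from the fitted model asymptotically doubles the variance of the edge count.

Our main result is a sharp threshold. Consider graphons of smoothness $\alpha$ on $[0,1]^d$, with $d\ge2$, which separate the latent positions.
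\begin{itemize}
\item If $\alpha>d$, there is asymptotically no trade-off. One generator attains total variation error $o(1)$ and mutual information $o(n^2)$ between input and output. After the best relabelling, its output is still as far from the input as a redraw with the true edge probabilities would be.
\item If $\alpha\le d$, then in the worst case the fraction of edge indicators which a generator changes is essentially at most its total variation error. This holds for all generators, whatever their running time.
\end{itemize}
The first statement also holds for $d=1$ and $\alpha>2$.

Like SteinGen, our procedure redraws edge indicators from re-estimated relative frequencies. In addition it compensates each change by a few changes elsewhere, chosen so that the unknown log-likelihood almost cancels. Two errors remain. One is a Taylor remainder of size about $n^{-\alpha/d}$ per vertex pair, and comparing it with $1/n$ explains the threshold. The other is the product of the errors made in locating two vertices. It is of order exactly $1/n$, so it cannot be neglected. We show by a Stein identity for the latent positions that it averages out.

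Several ingredients have earlier sources. Resampling given a sufficient statistic goes back to \citet{bart}, and \citet{ds} sample by moves which preserve such a statistic. The closest work is the approximate co-sufficient sampling of \citet{bj}. It gives total variation guarantees for parametric models, and leaves latent variable models for future work. Sufficiency is also used in sample amplification \citep{ax}, where many independent observations are available. A threshold at half the dimension of the domain, here $2d$, is familiar from asymptotic equivalence in regression with observed design \citep{bl}. That memorisation can be unavoidable was shown for prediction problems by \citet{brown}. Technical debts are noted where they arise.

Section~\ref{sec:back} defines the model and the criteria, and Section~\ref{sec:method} presents SwitchGen. Section~\ref{sec:theory} states and proves the guarantees and their converse. Section~\ref{sec:disc} discusses consequences and limitations.

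\section{Fidelity and diversity in latent position models}\label{sec:back}

\paragraph{Notation.}
A graph on $\{1,\dots,n\}$ is an array $x=(x_s)\in\{0,1\}^N$ indexed by the $N=\binom n2$ unordered pairs $s=ij$. Inner products $\langle\cdot,\cdot\rangle$ and norms $|\cdot|$ of vectors and arrays are Euclidean, unless a subscript says otherwise. We write $d_H$ for the Hamming distance, $d_{TV}$ for the total variation distance and $\law$ for a law. Entropy and mutual information are $H$ and $\MI$, and $\ent(p)$ is the entropy of a Bernoulli$(p)$ variable. The norm $\|f\|_{C^\alpha}$ is the maximum of the sup norms of the derivatives of $f$ of order at most $\lceil\alpha\rceil-1$, and of the H\"older constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of top order. We put $\U=[0,1]^d$.

\subsection{Smooth graphons}

\begin{definition}
The class $\W(\alpha,d,L)$ consists of the functions $W=e^\Theta/(1+e^\Theta)$, where $\Theta:\R^d\times\R^d\to\R$ is symmetric, $\|\Theta\|_{C^\alpha}\le L$, and
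\begin{equation}\label{eq:sep}
\int_\U\big(W(u,w)-W(v,w)\big)^2dw\ \ge\ L^{-2}|u-v|^2\qquad(u,v\in\U).
\end{equation}
\end{definition}

Condition \eqref{eq:sep} says that different positions have different connection patterns. It holds, for some $L$, when $\Theta(u,v)$ equals $\langle u,v\rangle$ or $-|u-v|^2$ on $\U^2$, and it is stable under small Lipschitz perturbations. There is no restriction on the rank of $W$.

The observed graph $X$ arises as follows. The positions $U=(U_1,\dots,U_n)$ are independent and uniform on $\U$. Given $U$, the $X_{ij}$ are independent Bernoulli variables with means $P_{ij}=W(U_i,U_j)$. Neither $W$ nor $U$ is observed.

\subsection{Criteria for a generator}

A \emph{generator} is a Markov kernel on graphs with $n$ vertices. We write $Y$ for its output when the input is $X$. Its fidelity error is $d_{TV}(\law(X),\law(Y))$. This bounds the advantage of every test which is shown one graph, including tests which know $W$.

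A random relabelling of $X$ has fidelity error zero and a large Hamming distance from $X$, but it is a copy. We therefore measure diversity by
\[
\Delta(X,Y)=\min_\pi d_H(X,\pi Y),
\]
where $\pi$ ranges over all relabellings. The benchmark is
\[
\rho(W)=2\iint_{\U^2}W(1-W).
\]
This is the expected fraction of indicators changed by an oracle which redraws all of them with the true probabilities $P_{ij}$. For constant $W=a^*$ it is the value $2a^*(1-a^*)$ of \citet{rx}. We also use $\MI(X;Y)$, which should be compared with $H(X)$, a quantity of order $n^2$.

\section{SwitchGen: redrawing edges with compensation}\label{sec:method}

The procedure has one integer parameter $r$. Put
\[
b=\lceil n^{1/r}\rceil,\qquad q=b^2,\qquad M=\lceil\log n\rceil .
\]

\subsection{A learned statistic}

Given a graph $x$, we make the following deterministic construction. Classifying vertices by their neighbours in a small sample is a standard way to obtain regularity partitions; compare \citet{ls07}.

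\begin{enumerate}
\item \emph{Profiles.} The vertices $1,\dots,r$ are \emph{landmarks}. The \emph{type} of $i>r$ is $a(i)=(x_{i1},\dots,x_{ir})$, and $V_a$ is the set of vertices of type $a$. The \emph{profile} of $i$ is
\[
z_i=\Big(\frac1n\sum_{k\in V_a\setminus\{i\}}x_{ik}\Big)_{a\in\{0,1\}^r}\in[0,1)^{2^r}.
\]
\item \emph{Groups.} For $h\in\{1,\frac12,\frac14,\dots\}$, classify the vertices $i>r$ by their type and by the half-open dyadic cube of side $h$ which contains their profile. Take the smallest $h\ge n^{-1/2}$ which gives at most $n/q^2$ non-empty classes. Split each class, in the order of the labels, into \emph{groups} of size $q$ and a remainder of size less than $q$. The remainders contain at most $n/q$ vertices in total. A \emph{block} is the set $B=I\times J$ of pairs between two distinct groups.
\item \emph{Weights.} The \emph{weight} $w_i\in\{0,\dots,b\}^D$, where $D=D(r)$, consists of a leading 1, followed by the first $2r$ base-$b$ digits of every non-constant monomial in $z_i$ of degree at most $r$.
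\end{enumerate}
The scale $h$ exists if $r\ge5$ and $n$ is large, which we assume. The \emph{fibre} $T(x)$ is the set of graphs $y$ which agree with $x$ outside the blocks and which satisfy, in every block $I\times J$,
\begin{equation}\label{eq:marg}
\sum_{j\in J}(y_{ij}-x_{ij})w_j=0\quad(i\in I),\qquad
\sum_{i\in I}(y_{ij}-x_{ij})w_i=0\quad(j\in J).
\end{equation}
Each group lies within one type, and each weight starts with 1. Hence every $y\in T(x)$ has the same types and profiles as $x$, and therefore the same groups and weights. It follows that the fibres partition the set of graphs. Each fibre is a product set over its blocks. We write $Q_T=\bigotimes_BQ_B$ for the uniform law on a fibre $T$.

\subsection{Switches}

To move within a fibre we need short linear relations between weights. We find them by cancelling one digit at a time, as in \citet{bkw} and \citet{wag}.

\begin{lemma}\label{lem:rel}
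Let $w_i\in\{0,\dots,b\}^D$ for $i$ in a finite set $V$. In $O_D(|V|+b)$ operations one can find a set $R\subseteq V$ of size $O_D(b)$ and, for each $i\in V\setminus R$, a vector $\sigma^i\in\{-1,0,1\}^V$ with the following properties. It is supported on at most $2^D$ elements of $R\cup\{i\}$, it has $\sigma^i_i=1$, and $\sum_k\sigma^i_kw_k=0$.
\end{lemma}

\begin{proof}
Start with $R=\emptyset$ and with $\sigma^i$ the unit vector at $i$. Suppose that the supports have size at most $2^t$, and that the first $t$ coordinates of $\sum_k\sigma_k^iw_k$ vanish for all $i\notin R$. Sort these $i$ by the next coordinate, into at most $2^{t+1}b+1$ buckets.

Go through each bucket in order. If some $k$ of this bucket has already been added to $R$ and satisfies $\sigma^i_l\sigma^k_l\ge0$ for all $l$, replace $\sigma^i$ by $\sigma^i-\sigma^k$. Otherwise add $i$ to $R$. The new vectors have entries in $\{-1,0,1\}$, entry 1 at $i$ and at most $2^{t+1}$ non-zero entries, and they cancel $t+1$ coordinates.

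The vectors of any two elements added from one bucket have opposite signs somewhere. So their sets of extensions to $\{-1,1\}^V$ are disjoint. Each such set has density at least $2^{-2^t}$, and hence each bucket adds at most $2^{2^t}$ elements. The claim follows after $D$ rounds.
\end{proof}

In each group apply Lemma~\ref{lem:rel} $M$ times, each time to the vertices not yet placed in a set $R$. This gives disjoint sets $R_1,\dots,R_M$. The other vertices of the group are called \emph{free}, and each free $i$ has relations $\sigma^{i,1},\dots,\sigma^{i,M}$. A pair $s=ij$ is \emph{free} if $i$ and $j$ are free and lie in different groups $I$ and $J$. Its \emph{switches} are the arrays
\[
E^t_{kl}=\sigma^{i,t}_k\sigma^{j,t}_l\qquad(k\in I,\ l\in J),\qquad t=1,\dots,M,
\]
extended by zero. We record their properties.
\begin{itemize}
\item Each has $E^t_s=1$ and at most $4^D$ non-zero entries, which sum to zero.
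\item Their supports meet only in $s$, and they contain no other free pair.
\item Adding or subtracting $E^t$ preserves \eqref{eq:marg}.
\end{itemize}
For fixed $r$ all but $o(n^2)$ pairs are free, since $Mb/q\to0$, $q\to\infty$ and $q/n\to0$.

A switch is \emph{on} in a graph $y$ if, at all pairs other than $s$, we have $y=0$ where $E^t=1$ and $y=1$ where $E^t=-1$. It is \emph{off} if the same holds with the values 0 and 1 of $y$ exchanged. In either case it is \emph{active}.

\medskip
\noindent\textbf{Algorithm 1 (SwitchGen).} \emph{Input:} a graph $x$ and the parameter $r$.
\begin{enumerate}
\item Compute the groups, weights and relations of $x$, and set $y=x$.
\item Visit the free pairs $s$ in lexicographic order. If $s$ has an active switch in $y$, choose one, $E$, uniformly at random.
If $E$ is on and $y_s=0$, replace $y$ by $y+E$. If $E$ is off and $y_s=1$, replace $y$ by $y-E$.
\item Return $y$.
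\end{enumerate}

\begin{remark}\label{rem:alg}
\begin{enumerate}
\item The new value of $y_s$ is Bernoulli with mean $\hat p_s(y)$, the fraction of the active switches which are on. If none is active we put $\hat p_s(y)=y_s$.
\item The step at $s$ does not change which switches of $s$ are active. It is therefore a symmetric Markov kernel on each fibre, and it preserves $Q_T$.
\item The algorithm uses $O_r(n^2\log n)$ operations.
\end{enumerate}
\end{remark}

\section{Theoretical guarantees and the threshold}\label{sec:theory}

We first state the results. From now on $T=T(X)$.

\begin{theorem}[Generation above the threshold]\label{thm:main}
Let $\alpha>\max(d,2)$ and $L\ge1$. There are $C$ and $r_0$, depending only on $(\alpha,d,L)$, with the following property. For $r\ge r_0$, $n\ge n_0(r,\alpha,d,L)$ and every $W\in\W(\alpha,d,L)$,
\begin{equation}\label{eq:suff}
\delta:=\E\,d_{TV}\big(\law(X\mid T),Q_T\big)\le Cr^{-1/48},
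\end{equation}
and the output $Y$ of SwitchGen satisfies
\begin{align}
d_{TV}(\law(X),\law(Y))&\le Cr^{-1/48},\label{eq:fid}\\
\MI(X;Y)/N&\le Cr^{-1/48},\label{eq:mi}\\
\E\Delta(X,Y)/N&\ge\rho(W)-Cr^{-1/96}.\label{eq:div}
\end{align}
\end{theorem}

An exponential random graph is uniform given its sufficient statistics. By \eqref{eq:suff}, the learned statistic $T$ plays this role asymptotically for the whole nonparametric class.

\begin{theorem}[Copying at and below the threshold]\label{thm:low}
Let $d\ge2$ and $0<\alpha\le d$. For every $\zeta>0$ there is an $L$ such that the following holds for all large $n$. For every generator there is a $W\in\W(\alpha,d,L)$, with values in $[\frac14,\frac34]$, for which
\begin{equation}\label{eq:low}
\E\Delta(X,Y)/N\ \le\ d_{TV}(\law(X),\law(Y))+\zeta .
\end{equation}
If $d\ge3$ and $\alpha<d$, this holds with a fixed $L$ and $\zeta=n^{-c}$, for some $c=c(\alpha,d)>0$.
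\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$. There is a sequence of generators with
\[
d_{TV}(\law(X),\law(Y))=o(1)\quad\text{and}\quad \E\Delta(X,Y)/N\ge\rho(W)-o(1),
\]
uniformly on $\W(\alpha,d,L)$ for every $L$, if and only if $\alpha>d$. One sequence serves for all $\alpha>d\ge2$. It runs in time $n^{2+o(1)}$ and has $\MI(X;Y)=o(n^2)$.
\end{corollary}

\begin{proof}
Every class with $\alpha>d$ lies in one of the countably many classes $\W(d+1/j,d,j)$. So Theorem~\ref{thm:main} gives the positive statements if $r=r_n$ tends to infinity slowly enough. For the converse take $\zeta=1/8$ in Theorem~\ref{thm:low}, and note that $\rho(W)\ge3/8$ there.
\end{proof}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:loc}--\ref{sec:div}, with the following conventions. Constants $C,c>0$, and those in $O(\cdot)$, depend only on $(\alpha,d,L)$. Constants $C_r$ may also depend on $r$. All may change from line to line. We take first $r$ and then $n$ large. As $c$ does not depend on $r$, a bound $n^{-c}$ absorbs $C_r$ and any fixed power of $q$ or $\log n$, at the price of a smaller $c$. We set
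\[
\eps=r^{-1/12},\qquad\lambda=n^{-1/2}\log n,\qquad\bar h=\lambda+(q^2/n)^{1/d}.
\]
The assumption $\alpha>\max(d,2)$ gives
\begin{equation}\label{eq:hbar}
\bar h^\alpha\le n^{-1-c}.
\end{equation}
Let $\F$ be the $\sigma$-field generated by $U$ and the indicators of the pairs containing a landmark. It determines the types, and it is contained in $\sigma(U,T)$. Given $\F$, the other indicators are independent.

\subsection{Locating the vertices}\label{sec:loc}

Define the $\F$-measurable map $\Phi:\R^d\to\R^{2^r}$ by $\Phi(u)_a=n^{-1}\sum_{k\in V_a}W(u,U_k)$.

\begin{lemma}\label{lem:loc}
There are $\F$-measurable points $v_a\in\U$ such that, with $\hat U_k=v_{a(k)}$, the event $\mathcal E_1$ on which
\begin{gather}
\sum_{k>r}|\hat U_k-U_k|^2\le\eps^2n,\qquad
\sup_{\|f\|_{C^1}\le1}\Big|\frac1n\sum_{k>r}f(U_k)-\int_\U f\Big|\le\eps,\label{eq:e0}\\
\max_{i>r}|z_i-\Phi(U_i)|_\infty\le\lambda\label{eq:e1}
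\end{gather}
has probability at least $1-C\eps$. On $\mathcal E_1$ we have $h\le C_r\bar h$, and $|U_i-U_j|\le C_r\bar h$ whenever $i$ and $j$ are in the same group.
\end{lemma}

\begin{proof}
Let $v_a$ minimise $r^{-1}\sum_{l\le r}(a_l-W(v,U_l))^2$ over the grid of mesh $1/r$ in $\U$. Take $a=a(k)$ and condition on $U_k$. The criterion is then an average of $r$ independent variables in $[0,1]$. Its mean is $\int(W(v,w)-W(U_k,w))^2dw$ plus a term which does not depend on $v$. Hoeffding's inequality over the grid and \eqref{eq:sep} give
\[
\E|\hat U_k-U_k|^2\le C\sqrt{(\log r)/r}\le C\eps^4.
\]
So the first bound in \eqref{eq:e0} fails with probability at most $C\eps^2$. The second holds with probability tending to one, by the uniform law of large numbers. So does \eqref{eq:e1}, by Hoeffding's inequality given $\F$.

Now work on $\mathcal E_1$. As $\Phi$ is Lipschitz, \eqref{eq:e1} shows that a dyadic scale $t\in[\lambda,1]$ gives at most $C_rt^{-d}$ classes. Hence $h\le C_r\bar h$. For $u\ne v$ in $\U$, the function $f(w)=(W(u,w)-W(v,w))/|u-v|$ has $\|f\|_{C^1}\le C$. By \eqref{eq:e0} and \eqref{eq:sep},
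\[
\sum_af(v_a)\frac{\Phi(u)_a-\Phi(v)_a}{|u-v|}=\frac1n\sum_{k>r}f(\hat U_k)f(U_k)\ge L^{-2}-C\eps\ge c.
\]
Thus $|u-v|\le C|\Phi(u)-\Phi(v)|_1$. Within a group this gives $|U_i-U_j|\le C_r(h+\lambda)$.
\end{proof}

The blocks are chosen using the same edges which they contain. The next lemma deals with this dependence. It will apply because there are at most $n^{2^rn}$ possible lists of profiles, and, given $\F$, such a list determines the blocks and switches.

\begin{lemma}\label{lem:sel}
Call a \emph{system} a collection of disjoint non-empty sets $B$ of pairs without landmarks, together with functions $f_B:\{0,1\}^B\to[0,K]$. Consider an $\F$-measurable family of at most $\exp(C_rn\log n)$ systems. With probability at least $1-e^{-n}$, each of them satisfies
\[
\Big|\sum_B\big(f_B(X_B)-\E[f_B(X_B)\mid\F]\big)\Big|\le Kn^{3/2}\log n .
\]
\end{lemma}

\begin{proof}
Given $\F$, the sum has at most $n^2$ independent terms. By Hoeffding's inequality one system fails with probability at most $2\exp(-2n\log^2n)$. Now take a union bound.
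\end{proof}

\subsection{The likelihood on a fibre}

Write $\Theta_1$ and $W_1$ for gradients in the first argument, and $\Theta_{12}$ for the matrix of mixed second derivatives. The Fisher information for one position is
\[
\mathcal I(u)=\int_\U\Theta_1(u,w)W_1(u,w)^\top dw=\int_\U\frac{W_1W_1^\top}{W(1-W)}(u,w)\,dw .
\]
It is Lipschitz, and by \eqref{eq:sep} its eigenvalues are at least $4L^{-2}$ on $\U$. Define
\[
S_i=n^{-1/2}\sum_{k\ne i}\Theta_1(U_i,U_k)(X_{ik}-P_{ik}),\qquad\gamma_i=\mathcal I(U_i)^{-1}S_i .
\]
Given $U$, the scores $S_i$ are sub-Gaussian with constant $C$. For $g\in(\R^d)^n$ define the array
\[
\Gamma_{ij}[g]=n^{-1}g_i^\top\Theta_{12}(U_i,U_j)\,g_j .
\]

\begin{lemma}\label{lem:exp}
On $\mathcal E_1$ there are $\sigma(U,T)$-measurable vectors $g_i$, with $|g_i|\le\log^2n$, such that in each block $I\times J$
\begin{equation}\label{eq:exp}
\Theta(U_i,U_j)=\langle\beta_j,w_i\rangle+\langle\beta_i',w_j\rangle+\Gamma_{ij}[g]+O(n^{-1-c})
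\end{equation}
for some vectors $\beta_j,\beta'_i$ depending on the block. Moreover, on an event $\mathcal E_2\subseteq\mathcal E_1$ of probability at least $1-C\eps$,
\begin{equation}\label{eq:e2}
\max_i|\gamma_i|\le\log^2n,\qquad\sum_i|\gamma_i|^2\le Cn,\qquad\sum_{i\text{ in a group}}|g_i-\gamma_i|^2\le\eps n .
\end{equation}
\end{lemma}

\begin{proof}
Work on $\mathcal E_1$. Fix a group $I$, and let $v$ be the position of its first vertex. Put
\[
\Lambda z=\sum_a\Theta_1(v,v_a)z_a,\qquad
\Psi(u)=\Lambda\Phi(u)=\frac1n\sum_{k>r}\Theta_1(v,\hat U_k)W(u,U_k).
\]
Then $\|\Psi\|_{C^\alpha}\le C$, and $\Psi'(v)=\mathcal I(v)+O(\eps)$ by \eqref{eq:e0}. By the inverse function theorem, $\Psi$ has a local inverse on a ball of radius $c$ about $\Psi(v)$, with $C^\alpha$ norm at most $C$. The map $\Lambda$ sends the dyadic cube of $I$ to within $C_r\bar h$ of $\Psi(v)$. So $\Psi^{-1}\circ\Lambda$ is defined on this cube, with $C^\alpha$ norm at most $C_r$. For $i\in I$ set
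\[
\tilde U_i=\Psi^{-1}(\Lambda z_i),\qquad g_i=\sqrt n\,(\tilde U_i-U_i).
\]
Outside the groups set $g_i=0$. Since $U_i=\Psi^{-1}(\Lambda\Phi(U_i))$, integrating the derivative of $\Psi^{-1}$ along a segment gives
\begin{equation}\label{eq:g}
g_i=\big(\mathcal I(U_i)^{-1}+O(\eps)\big)\sqrt n\,\Lambda\big(z_i-\Phi(U_i)\big).
\end{equation}
In particular $|g_i|\le C_r\log n\le\log^2n$.

As $\alpha>2$, the matrix $\Theta_{12}$ is H\"older continuous. Writing a mixed second difference of $\Theta$ as an integral of $\Theta_{12}$, we obtain for $i\in I$ and $j\in J$
\[
\Theta(U_i,U_j)=\Theta(\tilde U_i,U_j)+\big[\Theta(U_i,\tilde U_j)-\Theta(\tilde U_i,\tilde U_j)\big]+\Gamma_{ij}[g]+O(n^{-1-c}).
\]
For fixed $j$, the first term is a function of $z_i$ with $C^\alpha$ norm at most $C_r$ on a cube of side $h$. Up to $C_rh^\alpha$ it is a polynomial of degree at most $r$, with coefficients bounded by $C_r$. Up to a further $C_rb^{-2r}\le C_rn^{-2}$ it is a linear function of $w_i$. For fixed $i$, the same applies to the bracket as a function of $z_j$. Now \eqref{eq:hbar} gives \eqref{eq:exp}.

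Next, replacing $v$ by $U_i$ in the coefficients of $\Lambda$ gives
\[
\sqrt n\,\Lambda(z_i-\Phi(U_i))=\bar S_i+O(n^{-c}),\qquad
\bar S_i=n^{-1/2}\sum_{k>r,\,k\ne i}\Theta_1(U_i,\hat U_k)(X_{ik}-P_{ik}).
\]
So \eqref{eq:g} yields $|g_i-\gamma_i|\le C\eps|S_i|+C|S_i-\bar S_i|+n^{-c}$. On the $\F$-measurable event \eqref{eq:e0} we have $\E[|S_i-\bar S_i|^2\mid\F]\le C\eps^2+Cr^2/n$. By Markov's inequality, the probability that $\mathcal E_1$ holds and the last bound in \eqref{eq:e2} fails is at most $C\eps$.

The first bound in \eqref{eq:e2} holds with probability $1-o(1)$, by sub-Gaussianity. For the second, condition on $U$. The sum $\sum_i|S_i|^2$ has mean at most $Cn$. Redrawing $X_{ij}$ changes it by at most $Cn^{-1/2}(1+|S_i|+|S_j|)$, so its variance is $O(n)$ by the Efron--Stein inequality. Chebyshev's inequality completes the proof.
\end{proof}

Given $U$, the probability of $x$ is proportional to $\exp\sum_{i<j}\Theta(U_i,U_j)x_{ij}$. Since $T$ is a product set, the blocks of $X$ are independent given $(U,T)$. Let $1+\phi_B$ be the conditional density of $X_B$ with respect to $Q_B$. We view $\phi=(\phi_B)$ as an element of the Hilbert space $\bigoplus_BL^2(Q_B)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. For an array $G$, define an element $AG$ of this space by
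\[
(AG)_B(y)=\sum_{s\in B}G_s\,(y_s-\E_{Q_B}y_s).
\]

\begin{lemma}\label{lem:dens}
There is a constant $C_1=C_1(\alpha,d,L)$ such that, with probability at least $1-C\eps$,
\[
\|\phi\|\le C_1\qquad\text{and}\qquad\|\phi-A\Gamma[\gamma]\|\le C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:marg}, the first two terms of \eqref{eq:exp} contribute a constant to the log-likelihood on the fibre. So on $\mathcal E_1$ we have $1+\phi_B=e^{\ell}/\E_{Q_B}e^\ell$, where
\[
\ell(y)=\sum_{s\in B}\Gamma_s[g]y_s+O(n^{-1-c}),\qquad|\ell(y)|\le Cq^2n^{-1}\log^4n .
\]
Expanding the exponential gives $|\phi_B-(A\Gamma[g])_B|\le n^{-1-c}$ pointwise. There are at most $n^2$ blocks. Hence on $\mathcal E_1$
\begin{equation}\label{eq:phi}
\|\phi-A\Gamma[g]\|\le n^{-c},\qquad 1+\phi_B\ge\tfrac12 .
\end{equation}

Call an array \emph{admissible} if it equals $\Gamma[g']-\Gamma[g'']$, with all $|g'_i|,|g''_i|\le\log^2n$. Apply Lemma~\ref{lem:sel} to $f_B(y)=\langle G_B,y-P_B\rangle^2$, for all lists of profiles and all admissible $G$ for which $g'$ and $g''$ have coordinates in $n^{-10}\mathbb Z$. Here $K=Cq^4n^{-2}\log^8n$. After rounding, we obtain an event $\mathcal S$ of probability at least $1-e^{-n}$ on which, for the blocks of $X$ and all admissible $G$,
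\[
\sum_B\langle G_B,X_B-P_B\rangle^2\le\tfrac14\sum_B|G_B|^2+n^{-c}.
\]
With probability at least $1-e^{-n/2}$ we have $\PP(\mathcal S^c\mid U,T)\le e^{-n/2}$. Fix a value of $(U,T)$ for which this bound and $\mathcal E_1$ hold. By the second part of \eqref{eq:phi}, every fixed admissible $G$ satisfies
\begin{equation}\label{eq:norm}
\|AG\|^2\le2\,\E\Big[\sum_B\langle G_B,X_B-P_B\rangle^2\,\Big|\,U,T\Big]\le\sum_B|G_B|^2+n^{-c}.
\end{equation}
For this value of $(U,T)$, the inequality between the outer terms holds for all admissible arrays. So it may be used for arrays which depend on $X$. On $\mathcal E_2$, \eqref{eq:e2} bounds $\sum_B|G_B|^2$ by $C$ for $G=\Gamma[g]$, and by $C\eps$ for $G=\Gamma[g]-\Gamma[\gamma]$. The lemma follows from \eqref{eq:phi} and \eqref{eq:norm}.
\end{proof}

\subsection{Fidelity guarantee}

Lemma~\ref{lem:dens} bounds $\phi$ but does not make it small. We now show that its main part is nearly orthogonal to anything which can be computed from the graph.

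\begin{lemma}\label{lem:stein}
Let $\xi$ be a random array with $|\xi|\le1$ which is conditionally independent of $U$ given $X$. Then $\E\langle\xi,\Gamma[\gamma]\rangle^2\le n^{-c}$.
\end{lemma}

\begin{proof}
Put $\Sigma_{st}=\E[\Gamma_s[\gamma]\Gamma_t[\gamma]\mid X]$. By conditional independence and the Cauchy--Schwarz inequality,
\[
\E\langle\xi,\Gamma[\gamma]\rangle^2=\E\sum_{s,t}\xi_s\xi_t\Sigma_{st}\le\Big(\sum_{s,t}\E\Sigma_{st}^2\Big)^{1/2}.
\]
Each term of the last sum is $O(n^{-4})$, so the pairs $s,t$ with a common vertex contribute $O(1/n)$. By exchangeability it remains to show that $\|\E[Z\mid X]\|_{L^2}\le n^{-c}$, where
\[
Z=\big(S_1^\top\Xi(U_1,U_2)S_2\big)\big(S_3^\top\Xi(U_3,U_4)S_4\big),\qquad
\Xi(u,v)=\mathcal I(u)^{-1}\Theta_{12}(u,v)\mathcal I(v)^{-1}.
\]

The function $\Xi$ is bounded and H\"older on $\U^2$. Extend it in $u$ by projection onto $\U$, mollify in $u$ at scale $n^{-1/4}$, and multiply by a cut-off at the same scale. This gives a bounded $\tilde\Xi$ which vanishes for $u\in\partial\U$, has $u$-derivatives $O(n^{1/4})$, and is within $n^{-c}$ of $\Xi$ in $L^4(\U^2)$. Put
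\[
G=\tilde\Xi(U_1,U_2)S_2\,\big(S_3^\top\Xi(U_3,U_4)S_4\big).
\]
By H\"older's inequality, $\|Z-\langle S_1,G\rangle\|_{L^2}\le n^{-c}$.

The conditional density $p$ of $U$ given $X$ satisfies $\nabla_{u_1}\log p=\sqrt n\,S_1$. Integration by parts in $u_1$ has no boundary term, and gives the Stein identity
\[
\E[\langle S_1,G\rangle\mid X]=-n^{-1/2}\,\E[\nabla_{u_1}\!\cdot G\mid X].
\]
For $j\ne1$ the score $S_j$ depends on $u_1$ through one summand, so its $u_1$-derivative is $O(n^{-1/2})$. Hence $\|\nabla_{u_1}\!\cdot G\|_{L^2}\le Cn^{1/4}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:suff} and \eqref{eq:fid}]
We use a truncated second moment argument for mixtures, as in \citet{is}. Let $\bar\phi=\phi\,\mathbf 1(\|\phi\|\le C_1)$. On the fibre, $\law(X\mid T)$ has $Q_T$-density $y\mapsto\E[\prod_B(1+\phi_B(y_B))\mid T]$. Let $f_T$ be the density obtained on replacing $\phi$ by $\bar\phi$. By Lemma~\ref{lem:dens},
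\[
\delta\le C\eps+\big(\E\|f_T-1\|^2_{L^2(Q_T)}\big)^{1/2}.
\]
Draw $U'$ from $\law(U\mid T)$, conditionally independently of $(U,X)$ given $T$. Define $\bar\phi'$ from $(U',T)$ as $\bar\phi$ is defined from $(U,T)$. Each $\bar\phi_B$ has mean zero under $Q_B$, so
\[
\E\|f_T-1\|^2_{L^2(Q_T)}=\E\prod_B\big(1+\E_{Q_B}\bar\phi_B\bar\phi'_B\big)-1
\le\E e^{(\bar\phi,\bar\phi')}-1\le e^{C_1^2}\,\E|(\bar\phi,\bar\phi')| .
\]
Here the factors are non-negative, being integrals of products of densities. By Lemma~\ref{lem:dens} again,
\[
\E|(\bar\phi,\bar\phi')|\le C\sqrt\eps+\E|(A\Gamma[\gamma],\bar\phi')| .
\]
Now $(A\Gamma[\gamma],\bar\phi')=\langle\xi,\Gamma[\gamma]\rangle$, where $\xi_s=\mathrm{Cov}_{Q_B}(y_s,\bar\phi'_B)$ for $s\in B$ and $\xi_s=0$ outside the blocks. Blocks have $q^2$ entries, so $|\xi|\le qC_1$. Also $\xi$ is a function of $(U',T)$, so it is conditionally independent of $U$ given $X$. By Lemma~\ref{lem:stein} the last expectation is at most $n^{-c}$. Thus $\delta\le C\eps^{1/4}$, which is \eqref{eq:suff}.

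The mixture $\E Q_T$ is within $\delta$ of $\law(X)$. By Remark~\ref{rem:alg} every step of the algorithm preserves it. Hence
\begin{equation}\label{eq:all}
\text{at every stage of the scan, the law of the current graph is within $2\delta$ of }\law(X).
\end{equation}
Here the stages are indexed by all $N$ pairs, and nothing happens at a pair which is not free. In particular \eqref{eq:fid} holds.
\end{proof}

\subsection{Diversity guarantee}\label{sec:div}

\begin{proof}[Proof of \eqref{eq:mi}]
Put $e_s(x)=\ent(\hat p_s(x))$ if $s$ is free for $x$, and $e_s(x)=0$ otherwise. We first show that
\begin{equation}\label{eq:ent}
\sum_s\E e_s(X)\ge N\iint\ent(W)-C\eps N .
\end{equation}
Condition on $\F$. Fix a list of profiles for which the positions in each group have diameter at most $C_r\bar h$, as in Lemma~\ref{lem:loc}. Evaluate the switches of this fixed list on $X$. For a free pair $s$, the states of its $M$ switches are independent. Each switch is on with probability at least $1/C_r$, and the same holds for off. As the entries of $E^t$ sum to zero and $E_s^t=1$,
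\[
\log\frac{\PP(E^t\text{ is on}\mid\F)}{\PP(E^t\text{ is off}\mid\F)}
=-\sum_{kl\ne s}E^t_{kl}\,\Theta(U_k,U_l)=\log\frac{P_s}{1-P_s}+O(C_r\bar h).
\]
Since $M\to\infty$, Chebyshev's inequality gives $\E[\ent(\hat p_s)\mid\F]=\ent(P_s)+o(1)$, uniformly. Apply Lemma~\ref{lem:sel} to all such lists, with $f_B$ the sum of $\ent(\hat p_s)$ over the free $s\in B$, and with $K=q^2$. On $\mathcal E_1$ the true list is among them. All but $o(n^2)$ pairs are free. Hence $\sum_se_s(X)\ge\sum_s\ent(P_s)-o(n^2)$ with probability at least $1-C\eps$, and \eqref{eq:ent} follows.

A free indicator changes only at its own step. Apply the chain rule to the free indicators of $Y$, and condition each of them further on the whole history before its step. With $X^{(s)}$ the graph just before step $s$, this gives
\[
H(Y\mid X)\ge\sum_s\E e_s(X^{(s)})\ge N\iint\ent(W)-C(\eps+\delta)N,
\]
by \eqref{eq:all} and \eqref{eq:ent}. Conditioning on the positions rounded to mesh $1/n$ shows that $H(X)\le N\iint\ent(W)+Cn\log n$. A maximal coupling and Fano's inequality give $H(Y)\le H(X)+(1+2\delta N)\log2$. Therefore $\MI(X;Y)\le C(\eps+\delta)N$.
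\end{proof}

\begin{proof}[Proof of \eqref{eq:div}]
We have $d_H(X,\pi Y)=|X|^2+|Y|^2-2\langle X,\pi Y\rangle$, and $\E(|X|^2+|Y|^2)\ge2N\iint W-2\delta N$. We split $X=(X-P)+P$ in the inner product.

For each fixed graph $y$ and each $t>0$, Hoeffding's lemma gives
\[
\log\E\big[\exp\big(t\max_\pi\langle X-P,\pi y\rangle\big)\,\big|\,U\big]\le\log n!+t^2N/8 .
\]
Also $\MI(X;Y\mid U)=H(Y\mid U)-H(Y\mid X)\le\MI(X;Y)$. The variational formula for relative entropy, used as in \citet{xr}, and \eqref{eq:mi} now give
\[
\E\max_\pi\langle X-P,\pi Y\rangle\le\sqrt{N(\MI(X;Y)+\log n!)/2}\le Cr^{-1/96}N .
\]

For the other part, let $P(u)$ be the array $(W(u_i,u_j))$, and put
\[
\psi(y)=\sup_{u\in\U^n}\big(\langle P(u),y\rangle-\tfrac12|P(u)|^2\big)\in[-N/2,N/2].
\]
Then $\max_\pi\langle P,\pi Y\rangle\le\frac12|P|^2+\psi(Y)$, and $\E\psi(Y)\le\E\psi(X)+2\delta N$. Further,
$\psi(X)\le\frac12|P|^2+\sup_u\langle P(u),X-P\rangle$.
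Rounding $u$ to mesh $1/n$ and using Hoeffding's inequality, the supremum has mean $O(n^{3/2}\sqrt{\log n})$. Hence
\[
\E\max_\pi\langle P,\pi Y\rangle\le N\iint W^2+2\delta N+o(N).
\]
Together these bounds give \eqref{eq:div}, and Theorem~\ref{thm:main} is proved.
\end{proof}

\subsection{Fidelity forces copying when $\alpha\le d$}

We perturb a fixed graphon by a faint random pattern, at a scale finer than the spacing of the positions. A test which knows the pattern can find it in a true sample. The generator's only information about the pattern is in the individual edges, so it has to keep them.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
In this proof $C$ and $c$ depend only on $(\alpha,d)$. Let $\eta\in(0,\frac14)$, and put
\[
h=\lceil(n/\eta)^{1/d}\rceil^{-1},\qquad\tau=(\eta n)^{-1}.
\]
For the first claim take $\eta$ a small constant and $\nu=\lceil\eta^{-2}\rceil$. For the second take $\eta$ a sufficiently small negative power of $n$, that is $\eta=n^{-c'}$ with $c'>0$ small, and $\nu=1$. In both cases, as $n\to\infty$,
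\begin{equation}\label{eq:par}
\tau(\eta h)^{-\alpha}\text{ is bounded},\qquad\frac{\tau}{\eta h}\to0,\qquad\tau\le n^{-1/2},\qquad\nu^2+(\nu\eta h)^{-2}\le C\eta n .
\end{equation}
We prove \eqref{eq:low} with $C\eta$ in place of $\zeta$, which suffices.

\emph{Step 1: the graphons.}
Consider the functions $1$, $u_m$, $\cos2\pi\nu u_m$ and $\sin2\pi\nu u_m$ on $\U$, for $m\le d$. The only non-zero correlations among the non-constant ones are those of $u_m$ with $\sin2\pi\nu u_m$, and these equal $-\sqrt6/(\pi\nu)$. So their span has an orthonormal basis $f_0=1,f_1,\dots,f_{3d}$ for which both changes of basis are bounded by $C$. Extend the $f_l$ to $\R^d$ so that they are bounded by $C$ and have bounded derivatives. Put
\[
W_0(u,v)=\frac12+\kappa\sum_{l=1}^{3d}\big(f_{l-1}(u)f_l(v)+f_l(u)f_{l-1}(v)\big),
\]
with $\kappa=\kappa(d)>0$ so small that $|W_0-\frac12|\le\frac18$. With $f_{-1}=0$,
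\begin{equation}\label{eq:rec}
\int_\U\big(W_0(u,v)-\tfrac12\big)f_l(v)\,dv=\kappa\big(f_{l-1}(u)+f_{l+1}(u)\big),\qquad0\le l<3d .
\end{equation}
By induction on $l$, this gives $|f_l(u)-f_l(v)|\le C\|W_0(u,\cdot)-W_0(v,\cdot)\|_{L^2(\U)}$. The coordinates $u_m$ lie in the span, so $W_0$ satisfies \eqref{eq:sep} with constant $C$.

Divide $\U$ into cubic \emph{cells} of side $h$. For each cell $a$ choose a smooth $\chi_a:\R^d\to[0,1]$ supported in $a$. Take it equal to 1 at the points of $a$ at distance at least $\eta h$ from its boundary, with $j$th derivatives $O_j((\eta h)^{-j})$. Let $\omega_{aa'}=\omega_{a'a}$ be independent uniform signs, indexed by the unordered pairs of distinct cells. Put
\[
W_\omega(u,v)=W_0(u,v)+\tau\sum_{a\ne a'}\omega_{aa'}\chi_a(u)\chi_{a'}(v).
\]
The perturbation has $C^\alpha$ norm $O(\tau(\eta h)^{-\alpha})$ and Lipschitz constant $O(\tau/(\eta h))$. By \eqref{eq:par}, for large $n$ all $W_\omega$ take values in $[\frac14,\frac34]$ and lie in $\W(\alpha,d,L)$, with $L$ independent of $n$. We draw $\omega$, then $(U,X)$ from $W_\omega$, and then $Y$ from the generator.

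\emph{Step 2: reading the positions from a graph.}
For a graph with adjacency matrix $x$, define vectors in $\R^n$ by $\hat f_{-1}=0$, $\hat f_0=\mathbf 1$ and
\[
\hat f_{l+1}=(\kappa n)^{-1}\big(x-\tfrac12\mathbf 1\mathbf 1^\top\big)\hat f_l-\hat f_{l-1}.
\]
The matrix $(\kappa n)^{-1}(x-\frac12\mathbf 1\mathbf 1^\top)$ has operator norm at most $C$. Take $x=X$ and condition on $\omega$ and $U_i$. By \eqref{eq:rec}, the vectors $(f_l(U_k))_k$ satisfy coordinate $i$ of the recursion with mean square error at most $C(1/n+\tau^2)\le C/n$. By induction,
\[
\E\sum_{i,l}\big(\hat f_{l,i}-f_l(U_i)\big)^2\le C .
\]
Let $\hat u_i(x)\in\U$ minimise $\sum_l(\hat f_{l,i}-f_l(u))^2$. By the triangle inequality the same bound holds with $f_l(\hat u_i(X))$ in place of $\hat f_{l,i}$.

If $|u-v|_\infty\ge\eta h$, then $\sum_l(f_l(u)-f_l(v))^2\ge c\min(\nu^{-2},(\nu\eta h)^2)$. To see this, use $u_m$ if the largest coordinate difference exceeds $1/(2\nu)$, and the sine and cosine otherwise. By \eqref{eq:par}, the expected number of $i$ with $|\hat u_i(X)-U_i|_\infty\ge\eta h$ is at most $C\eta n$.

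Let $a_i$ be the cell of $U_i$. Call $i$ \emph{misplaced} if $\hat u_i(X)\notin a_i$. Call $i$ \emph{good} if $U_i$ is alone in its cell and at distance at least $\eta h$ from its boundary. Let $n_1$ count the misplaced vertices, and $n_2$ the vertices which are not good. As $nh^d\le\eta$,
\begin{equation}\label{eq:bad}
\E(n_1+n_2)\le C\eta n .
\end{equation}

\emph{Step 3: the test.}
For a graph $y$ and distinct cells $a,a'$, put $F_{aa'}(y)=2y_{ij}-1$ if $i$ is the only vertex with $\hat u_i(y)\in a$ and $j$ is the only one with $\hat u_j(y)\in a'$. Otherwise put $F_{aa'}(y)=0$. At most $N$ entries of $F(y)$ are non-zero. Let $\varphi_\omega(y)$ be the number
\[
\frac{2\tau N-\langle\omega,F(y)\rangle}{\tau N}
\]
truncated to $[0,1]$.

Given $(U,X,Y)$ the signs $\omega_{aa'}$ are independent, and their means $m_{aa'}$ depend only on $(U,X)$. If $i$ and $j$ are good, then
\[
m_{a_ia_j}=\frac{\tau}{W_0(U_i,U_j)}\ \text{ if }X_{ij}=1,\qquad
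m_{a_ia_j}=\frac{-\tau}{1-W_0(U_i,U_j)}\ \text{ if }X_{ij}=0 .
\]
Given $U$, the absolute values of these means are independent, lie in $[\tau,3\tau]$ and have expectation $2\tau$. For any two cells, $|m_{aa'}|$ is at most $C\tau$ times the number of vertex pairs between them. So the remaining $|m_{aa'}|$ sum to at most $C\tau nn_2$. Define
\[
\mathcal D(y)=\sum_{i<j\text{ good}}|m_{a_ia_j}|\,\big(1-(2X_{ij}-1)F_{a_ia_j}(y)\big)\ \ge0 .
\]
For $y=X$ and for $y=Y$, conditional independence gives $\E\langle\omega-m,F(y)\rangle^2\le N$. Together with the preceding facts and \eqref{eq:bad}, this gives in both cases
\begin{equation}\label{eq:def}
\E\big|2\tau N-\langle\omega,F(y)\rangle-\mathcal D(y)\big|\le C\tau n\,\E n_2+C\tau n+\sqrt N\le C\eta\tau N .
\end{equation}

For all but at most $2n_1$ good vertices $i$, the vertex $i$ is the only one whose estimate from $X$ lies in $a_i$. Pairs of such vertices contribute nothing to $\mathcal D(X)$. Thus $\mathcal D(X)\le C\tau nn_1$, and \eqref{eq:bad} and \eqref{eq:def} give $\E\varphi_\omega(X)\le C\eta$.

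Now relabel $Y$. If $i$ is good and exactly one vertex has its estimate from $Y$ in $a_i$, give that vertex the label $i$. Extend this to a permutation. A pair of good vertices at which the relabelled graph differs from $X$ contributes at least $\tau$ to $\mathcal D(Y)$. Hence
\[
\frac{\Delta(X,Y)}N\le\min\Big(1,\frac{\mathcal D(Y)}{\tau N}\Big)+\frac{nn_2}N .
\]
By \eqref{eq:bad}, \eqref{eq:def} and the bound on $\E\varphi_\omega(X)$,
\[
\frac{\E\Delta(X,Y)}N\le\E\varphi_\omega(Y)+C\eta\le\E\,d_{TV}\big(\law(X\mid\omega),\law(Y\mid\omega)\big)+C\eta .
\]
This is the required inequality averaged over $\omega$. So it holds for at least one $\omega$.
\end{proof}

\section{Conclusion and discussion}\label{sec:disc}

For separated latent position models of dimension $d\ge2$, one network can be turned into a new, statistically indistinguishable one exactly when the smoothness exceeds the dimension. Above the threshold this does not require an accurate estimate of the model. It is enough to know which changes leave the likelihood almost unchanged. At and below the threshold, no generator avoids copying in the worst case.

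The bound \eqref{eq:suff} also bears on goodness of fit. The graph $X$ and any number of independent draws from $Q_T$ are jointly within $\delta$ of an exchangeable family. So any test statistic, a kernel Stein statistic for example, can in principle be calibrated under the whole class $\W(\alpha,d,L)$, with level inflated by at most $\delta$.

The results have limitations. They are asymptotic, and the constants grow so fast with $r$ that SwitchGen as analysed here is not a practical method. They concern dense graphs. The positive result uses \eqref{eq:sep}, and we do not know whether this condition can be removed. The converse is a minimax statement, and the hard graphon depends on $n$ and on the generator. The case $d=1$, $\alpha\le2$ remains open.

Finally, the guarantees should be read with care. Fidelity refers to one output on its own. Outputs generated from the same input share its fibre, so they cannot replace independent observations. Nor is a small mutual information a privacy guarantee: for instance, the edges at the landmarks are released unchanged.

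\end{document}
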